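\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\ra}{\rightarrow}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Int}{\operatorname{Int}}

\title{\LARGE \bf
A Short Proof of the Converse Control Lyapunov Theorem\\ for Joint Safety and Stability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Quartz, Fitzsimmons, and Liu proved that a control Lyapunov function $V$ and a control barrier function $h$ that are strictly compatible on the boundary of a compact safe set can be replaced, on a neighborhood of that set, by one $C^1$ control Lyapunov function whose unit sublevel set is the safe set. We show that $V/(V+s)$ is such a function, where $s$ is a truncation of $h$. The proof consists of choosing one constant and applying the quotient rule. It needs neither the small control property nor a stabilizable linearization. A separate lemma extends the existence result to closed, unbounded safe sets.
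\end{abstract}

\section{Introduction}

A controller for a safety-critical system has two tasks: to bring the state to an equilibrium, and to keep it in a prescribed set along the way. The first is certified by a control Lyapunov function (CLF) \cite{artstein,sontag} and the second by a control barrier function (CBF) \cite{wieland,ames}. Since the two certificates may call for different inputs, it is natural to ask for a single control Lyapunov-barrier function (CLBF). This idea was proposed in \cite{romdlony}, obstructions to the original formulation were identified in \cite{braun}, and converse theorems were developed in \cite{meng2022,mestres}.

Quartz, Fitzsimmons, and Liu \cite[Theorem 1]{quartz} proved that a compact safe set is exactly a sublevel set of a $C^1$ CLBF whenever a CLF and a CBF are strictly compatible on its boundary and a further condition holds at the origin. They build a feedback by a partition of unity, apply a converse Lyapunov theorem to the closed loop, and normalize the resulting function along trajectories by means of a hitting time. Regularity at the origin then requires a separate analysis.

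The simplest earlier proof we know is due to Liu and Fitzsimmons \cite[Theorem 1]{liu-fitz}; see \cite{liu-bounded} for bounded inputs. They observe that compatibility persists on a band along the boundary, scale the CLF to lie below the barrier there, and interpolate between the two with a bump function. More recently, Wang and Krsti\'c \cite{wang} studied functions of $(V,h)$, such as $V/h^c$, that are defined in the interior of the safe set and blow up at its boundary. Their constructions assume either an admissibility condition on a scalar weight, or compatibility throughout the interior together with a decay rate for $V$. Meng and Liu \cite{meng2026} obtained CLBFs that need not be differentiable from a Zubov equation.

In this paper, we prove the theorem of \cite{quartz}, without its condition at the origin, from the formula
\begin{equation}\label{eq:W}
W=\frac{V}{V+s},\qquad s=\delta^2-(\delta-h)_+^2,
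\end{equation}
where $t_+=\max\set{t,0}$ and $\delta>0$ is small. We keep the boundary band of \cite{liu-fitz}, but dispense with the scaling and the interpolation. Positive definiteness and the boundary condition can be read off from \eqref{eq:W}, and the decrease condition is a check of two signs. With one more lemma, the same argument removes compactness of the safe set, which is listed as future work in \cite{quartz}.

The ingredients of \eqref{eq:W} are classical. The quotient is the usual formula for a Urysohn function on a metric space, and it underlies the navigation functions of Koditschek and Rimon \cite{koditschek}. Barriers that act only near an obstacle appear in Khatib \cite{khatib}. The use of a shared input to decrease a function whose gradient is a positive combination of two given gradients is the merging principle of \cite{grammatico}. Inside the safe set, $W/(1-W)=V/s$ has the multiplicative form considered in \cite{wang}. Our contribution is to show that the truncated quotient proves the converse theorem from compatibility on the boundary alone.

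\section{Preliminaries}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\Real^n,\quad u\in\Real^m,
\end{equation}
where $f(0)=0$ and $f$, $g$ are continuous on $\Real^n\setminus\set{0}$. For a $C^1$ function $\varphi$, write
$$
\dot\varphi(x,u):=\nabla\varphi(x)^\top\left[f(x)+g(x)u\right].
$$
For fixed $u$, this is continuous in $x\neq0$. Consequently, the set of $x\ne0$ at which \emph{some} $u$ satisfies finitely many strict inequalities in such derivatives is open, being a union over $u$ of open sets.

As in \cite{quartz}, the safe set $\C$ is described by a $C^1$ function $h:\Real^n\ra\Real$ with
\begin{equation}\label{eq:C}
\C=\set{x: h(x)\ge0},\qquad \partial\C=\set{x: h(x)=0}.
\end{equation}
In particular, $\Int(\C)=\set{x:h(x)>0}$.

\begin{defn}[Control Lyapunov function]
A CLF on an open set $\D\ni0$ is a positive definite $C^1$ function $V:\D\ra\Real$ such that each $x\in\D\setminus\set{0}$ admits an input $u$ with $\dot V(x,u)<0$.
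\end{defn}

\begin{defn}[Control Lyapunov-barrier function \cite{quartz}]\label{defn:CLBF}
A CLBF with respect to $\C$ on an open set $\D\supseteq\C\cup\set{0}$ is a positive definite $C^1$ function $W:\D\ra\Real$ such that
\begin{enumerate}
\item each $x\in\D\setminus\set{0}$ admits $u$ with $\dot W(x,u)<0$;
\item $\set{x\in\D: W(x)\le1}=\C$;
\item $\set{x\in\D: W(x)=1}=\partial\C$.
\end{enumerate}
\end{defn}

\section{Main results}

We first prove the converse theorem. Its proof is complete as it stands and uses nothing that follows it. We then treat unbounded safe sets.

\subsection{Construction of a $C^1$ CLBF as a quotient}

\begin{assumption}[Strict compatibility \cite{quartz}]\label{as:SC}
The origin lies in $\Int(\C)$, the function $V$ is a CLF on an open set $\D\supseteq\C$, and each $x\in\partial\C$ admits an input $u$ with
\begin{equation}\label{eq:compat}
\dot V(x,u)<0<\dot h(x,u).
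\end{equation}
\end{assumption}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:SC} hold and let $\C$ be compact. For every sufficiently small $\delta>0$, the function $W$ in \eqref{eq:W} is a CLBF with respect to $\C$ on an open set $\D'\supseteq\C$.
\end{thm}

\begin{proof}
Let $\G$ be the set of $x\in\D\setminus\set{0}$ at which some $u$ satisfies \eqref{eq:compat}. It is open and contains $\partial\C$, so $h$ has a positive minimum on the compact set $\C\setminus\G$. For any $\delta>0$ below this minimum,
\begin{equation}\label{eq:band}
\set{x\in\C: h(x)\le\delta}\subseteq\G.
\end{equation}

The function $s$ is $C^1$ and has the sign of $h$. Hence the open set $\Omega=\set{x\in\D: V(x)+s(x)>0}$ contains $\C$. On $\Omega$, the function $W$ is $C^1$ and positive definite, and $1-W=s/(V+s)$ has the sign of $h$. This gives conditions 2) and 3) of Definition \ref{defn:CLBF}.

By the quotient rule,
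\begin{equation}\label{eq:dW}
(V+s)^2\,\dot W=s\,\dot V-2V(\delta-h)_+\,\dot h.
\end{equation}
Let $x\in\C\setminus\set{0}$. If $h(x)\ge\delta$, the right-hand side equals $\delta^2\dot V$, which is negative for some $u$ because $V$ is a CLF. If $h(x)<\delta$, then some $u$ satisfies \eqref{eq:compat} by \eqref{eq:band}, and it makes the right-hand side negative because $s(x)\ge0$ and $V(x)>0$. Therefore the open set
$$
\D'=\Int(\C)\cup\{x\in\Omega\setminus\set{0}: \dot W(x,u)<0\text{ for some }u\}
$$
satisfies $\C\subseteq\D'\subseteq\Omega$, and condition 1) holds on it.
\end{proof}

\begin{rem}[Hypotheses]
Theorem \ref{thm:main} contains \cite[Theorem 1]{quartz}, which asserts the existence of a CLBF on some open set containing $\C$, and assumes in addition either the small control property or a stabilizable linearization.

Although $V$ is called a CLF in \cite{quartz}, Assumption 1 there does not explicitly require it to be positive definite. This literal reading is covered as well. For $x\in\C\setminus\set{0}$, choose $u$ with $\dot V(x,u)<0$, and with \eqref{eq:compat} if $x\in\partial\C$. A short step from $x$ in the direction $f(x)+g(x)u$ stays in $\C$ and lowers $V$. So the minimum of $V$ over the compact set $\C$ is attained only at $0$. Theorem \ref{thm:main} then applies to $V-V(0)$ on the open set $\Int(\C)\cup\set{x\in\D:V(x)>V(0)}$.
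\end{rem}

\begin{rem}[Comparison with patching]
In our sign convention, the function in \cite{liu-fitz} is $(1-b)\alpha V+b(1-h)$, where $b$ is a bump function of $h$. Its gradient contains the cross term $(1-h-\alpha V)\nabla b$. To give this term the right sign, a second constant $\alpha$ is chosen from $\max_\C V$ and the width of the band. The sublevel set is then identified region by region. In \eqref{eq:W} the values of $V$ and $h$ are never compared, so there is no second constant and no cross term, and one identity gives both level-set conditions. The step that the two proofs share is \eqref{eq:band}.
\end{rem}

The equivalence stated in \cite{quartz} follows directly.

\begin{cor}
Let $\C$ be compact with $0\in\Int(\C)$. A CLBF with respect to $\C$ exists if and only if some pair $(V,h)$ satisfies \eqref{eq:C} and Assumption \ref{as:SC}.
\end{cor}

\begin{proof}
One direction is Theorem \ref{thm:main}. Conversely, let $W$ be a CLBF on $\D$. Take a smooth $\chi:\Real^n\ra[0,1]$ that has compact support in $\D$ and equals $1$ near $\C$. The function $h=\chi(1-W)-(1-\chi)$ is $C^1$ on $\Real^n$, equals $1-W$ near $\C$, and is negative outside $\C$. Thus $(W,h)$ is the required pair.
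\end{proof}

\begin{rem}[Feedback and the boundary value problem]
Put $a=\nabla W^\top f$, $q=g^\top\nabla W$, and $\omega=(a^2+\abs{q}^4)^{1/2}$. Condition 1) says that $a<0$ wherever $q=0$ and $x\ne0$, so $\omega$ is positive definite. Sontag's feedback \cite{sontag} is $k=-(a+\omega)q/\abs{q}^2$ for $q\neq0$ and $k=0$ otherwise; it is continuous away from the origin. Substitution gives
$$
\nabla W^\top(f+gk)=-\omega\ \text{ on }\D',\qquad W=1\ \text{ on }\partial\C,
$$
which is a PDE with prescribed boundary values of the kind considered in \cite{quartz}. Moreover, $h(0)>\delta$ by \eqref{eq:band}, so $\dot W$ is a positive multiple of $\dot V$ near the origin. Hence $W$ has the small control property whenever $V$ does.
\end{rem}

\begin{rem}[Keeping the whole domain]
Theorem \ref{thm:main} allows $\D'$ to be smaller than $\D$. Under the same hypotheses, a variant gives a CLBF on all of $\D$. Take an open set $N\supseteq\partial\C$ with compact closure in $\G$, and $0<\delta<\min_{\partial N}\abs{h}$. Let $\sigma=\sin(\pi h/(2\delta))$ on the band $\set{x\in N:\abs{h(x)}<\delta}$ and $\sigma=\operatorname{sign}h$ elsewhere. Then $\sigma$ is $C^1$, has the sign of $h$, and satisfies $\sigma(0)=1$. Replacing $V$ by $V/(2+2V)$, assume $V<1/2$. The function $Z=1-\sigma+\sigma^2V$ is positive definite on $\D$, and
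$$
1-Z=\sigma(1-\sigma V),\qquad \dot Z=\sigma^2\dot V-(1-2\sigma V)\dot\sigma.
$$
The first identity gives conditions 2) and 3). The second gives condition 1), by \eqref{eq:compat} on the band and because $\dot Z=\dot V$ off it.
\end{rem}

The next example shows that the truncation in \eqref{eq:W} cannot be omitted.

\begin{example}
Let $\dot x=-x$, $V=x^2$, and $h=(1-x^2)(1+27x^4)$, so that $\C=[-1,1]$. If $x\in\C$ and $h(x)\le1/4$, then $x^2\ge3/4$, and therefore
$$
\dot h=2x^2\left[1+27x^2(3x^2-2)\right]>0.
$$
So Assumption \ref{as:SC} holds and \eqref{eq:W} is a CLBF for $\delta=1/4$. On the other hand,
$$
h\dot V-V\dot h=-2x^2(3x^2-1)^2(6x^2+1),
$$
so the untruncated quotient $V/(V+h)$ violates condition 1) at $x^2=1/3$.
\end{example}

\subsection{Unbounded safe sets}

In the proof of Theorem \ref{thm:main}, compactness served only to obtain \eqref{eq:band}. For an unbounded set, we let the width of the band depend on the state. The following lemma is proved in the Appendix.

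\begin{lemma}\label{lem:rescale}
Let Assumption \ref{as:SC} hold. There are an open set $\D_1$ with $\C\subseteq\D_1\subseteq\D$ and a smooth $d:\D_1\ra(0,\infty)$ such that $H=h/d$ has the following property. If $x\in\C$ and $H(x)\le1$, then $x\neq0$ and some $u$ gives $\dot V(x,u)<0<\dot H(x,u)$.
\end{lemma}

\begin{thm}\label{thm:unbounded}
Let Assumption \ref{as:SC} hold, with $\C$ not necessarily bounded. Then there is a CLBF with respect to $\C$ on an open set containing $\C$.
\end{thm}

\begin{proof}
The function $H$ is $C^1$ on $\D_1$ and has the sign of $h$. Lemma \ref{lem:rescale} gives \eqref{eq:band} with $(h,\delta,\D)$ replaced by $(H,1,\D_1)$. The rest of the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

\begin{rem}
Definition \ref{defn:CLBF} has no properness requirement, so Theorem \ref{thm:unbounded} alone makes no claim that all trajectories in $\C$ converge. Properness is, however, inherited from $V$. Since $0\le s\le1$ on $\C$, we have $W\ge V/(V+1)$ there. If the sets $\set{x\in\C:V(x)\le r}$ are all compact, then so are the sets $\set{W\le c}$ for $c<1$.
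\end{rem}

\section{Conclusion}

We gave an elementary proof that a CLF and a CBF that are strictly compatible on the boundary of a compact safe set yield a single $C^1$ CLBF on a neighborhood of that set. The certificate is an explicit quotient with one parameter, and its verification does not involve trajectories. After a state-dependent rescaling of the barrier, the same quotient handles unbounded safe sets. Both proofs rely on the strict inequalities in \eqref{eq:compat}, and we have not addressed non-strict compatibility.

\appendices

\section{Proof of Lemma \ref{lem:rescale}}

This lemma is needed only for Theorem \ref{thm:unbounded}.

\begin{proof}
By continuity, each point of $\C$ has an open neighborhood $U\subseteq\D$ and a number $\eta>0$ for which one of the following holds:
\begin{itemize}
\item[(i)] $h>\eta$ on $U$;
\item[(ii)] $0\notin U$, and a single input $u$ gives $\dot V<0$ and $\dot h>\eta\abs{f+gu}$ on $U$.
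\end{itemize}
Indeed, (i) can be arranged at interior points, and (ii) at boundary points by \eqref{eq:compat}. Let $\D_1$ be the union of these neighborhoods.

Take a smooth, locally finite partition of unity $\set{\rho_i}_{i\ge1}$ on $\D_1$ such that each $\rho_i$ has compact support in one of the neighborhoods \cite[Theorem 16.3]{munkres}. Call this neighborhood $U_i$ and its number $\eta_i$. Choose $c_i>0$ with
$$
c_i\left(\rho_i+\abs{\nabla\rho_i}\right)\le2^{-i}\eta_i
$$
everywhere, and set $d=\sum_i c_i\rho_i$. Then $d$ is smooth and positive on $\D_1$.

Let $x\in\C$ with $H(x)\le1$. Among the finitely many $i$ with $x\in\operatorname{supp}\rho_i$, let $j$ be one for which $\eta_i$ is largest. Summing the bounds above over these indices gives
$$
d(x)+\abs{\nabla d(x)}\le\eta_j.
$$
In particular $h(x)\le d(x)\le\eta_j$, so $U_j$ is of type (ii). Thus $x\neq0$, and the input $u$ belonging to $U_j$ gives $\dot V(x,u)<0$. Since $0\le H(x)\le1$, the same input gives
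$$
d\,\dot H=\dot h-H\dot d\ \ge\ \dot h-\eta_j\abs{f+gu}>0
$$
at $x$, as required.
\end{proof}

\end{document}
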